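# Comparing maximal and diagonal tail dependence in large portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one pair of risks, the maximal tail concordance measure (MTCM) can be as large as the square root of the tail dependence coefficient (TDC). We ask how much of this gap can occur simultaneously among the pairs of a portfolio of $d$ risks. The worst-case ratio between the sums of the $p$th powers of all MTCMs and of all TDCs is shown to be $\frac12\log d+O(1)$ for every positive integer $p$. For every other $p>0$ it grows polynomially, with exact order $d^{(1-p^2)/2}$ if $p<1$. Asymptotically sharp bounds are also derived for averages and largest eigenvalues. Finally, if all TDCs lie below a fixed level, the proportion of pairs whose MTCM exceeds a higher level is polynomially small, although there can be $d^{3/2-\varepsilon}$ such pairs. The only assumption is that the bivariate tail copulas exist.

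*Keywords:* Copula; high-dimensional extremes; maximal tail concordance measure; tail copula; tail dependence matrix; tail non-exchangeability

*JEL codes:* C02, C40, G11.

## 1 Introduction

The joint lower tail of a pair of risks with copula $C$ is described by the *tail copula*
$$\Lambda(u,v)=\lim_{t\downarrow0}\frac{C(tu,tv)}{t},\qquad u,v\ge0;$$
see Schmidt and Stadtmüller (2006). Its usual summary is the *tail dependence coefficient* $\lambda=\Lambda(1,1)$ (TDC; Sibuya, 1960). Furman et al. (2015) pointed out that the strongest dependence may lie off the diagonal. Koike et al. (2023) therefore introduced the *maximal tail concordance measure (MTCM)*
$$\lambda^*=\max_{b>0}\Lambda(b,1/b).$$
The two measures can be far apart. The survival Marshall–Olkin tail copula $\min(\alpha u,v)$ has $\lambda=\alpha$ and $\lambda^*=\sqrt\alpha$.

Koike et al. (2026a) identified the MTCM of a non-degenerate tail copula with the path-based coefficient of Furman et al. (2015). Koike et al. (2026b) extended it to the event that all $d$ risks are extreme together. Siburg et al. (2024) computed related measures for pairs of S&P 500 stocks and found that they vary widely for a given TDC. Separately, matrices of pairwise TDCs have been characterized by Embrechts et al. (2016), Fiebig et al. (2017) and Janßen et al. (2023).

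In this paper, we ask *how much maximal tail dependence the TDC matrix of a portfolio can miss*. Every pair may use its own maximizing rectangle. Each TDC sees only one point of one tail copula, so one might expect that nothing improves on applying $\lambda^*\le\sqrt\lambda$ pair by pair. We are not aware of a better bound in the literature. It turns out, however, that off-diagonal dependence of many pairs forces diagonal dependence of other pairs. Table 1 summarizes the consequences.

| Worst case of | Pair-by-pair bound | This paper |
|---|---|---|
| $\sum(\lambda^*_{ij})^p/\sum\lambda_{ij}^p$, $p\in\mathbb N$ | $\sqrt d$ | $\frac12\log d+O(1)$ |
| the same, $0<p<1$ | $\sqrt d$ | of order $d^{(1-p^2)/2}$ |
| the same, $p>1$, $p\notin\mathbb N$ | $\sqrt d$ | between two positive powers of $d$ |
| mean MTCM, if the mean TDC is at most $x$ | $\sqrt x$ | $\frac x2\{\log\frac1x+\log\log\frac1x+O(1)\}$ as $x\downarrow0$ |
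| number of pairs with MTCM $\ge y$, if all TDCs are $\le x$, where $x<y\le\sqrt x$ | $d(d-1)/2$ | $O(d^{1+\log y/\log x}\log d)$; can reach $d^{3/2-\varepsilon}$ |

*Table 1: Maximal versus diagonal tail dependence among $d$ risks; see Section 3.*

Three of our arguments have precedents in other areas. The special role of integers reflects the fact that fractional entrywise powers can destroy positive semidefiniteness (FitzGerald and Horn, 1977). We amplify a small counterexample by taking products, as Green and Ruzsa (2004) did for the Hardy–Littlewood majorant problem. The exponent $3/2$ comes from a code and one of its translates, an idea of Dumer et al. (2003) that Karthik and Manurangsi (2020) applied to closest-pair problems.

Section 2 sets up the framework. Section 3 states the results and describes the extremal portfolios, and Section 4 concludes with open questions. All proofs are given in the appendices.

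## 2 Tail copulas of a portfolio

**Definition 2.1 (Portfolios).** A *portfolio* of size $d\ge2$ is a random vector $(U_1,\dots,U_d)$ with standard uniform margins such that every pair $(U_i,U_j)$ has a tail copula $\Lambda_{ij}$. The TDC and the MTCM of $\Lambda_{ij}$ are denoted by $\lambda_{ij}$ and $\lambda^*_{ij}$. We write $T=(\lambda_{ij})$ and $T^*=(\lambda^*_{ij})$.

Both matrices are symmetric. They have unit diagonal, since $\Lambda_{ii}(u,v)=\min(u,v)$. We first record what can be said about a single pair.

**Proposition 2.2 (Pair-by-pair bounds).** Let $\Lambda$ be a tail copula and $f(s)=\Lambda(e^s,e^{-s})$. Then
$$f(s)\le e^{|s-s'|}f(s'),\qquad s,s'\in\mathbb R,\tag{1}$$
and $\lambda\le\lambda^*\le\sqrt\lambda$.

The next two propositions construct portfolios.

**Proposition 2.3 (Integer powers).** For every portfolio and $p\in\mathbb N=\{1,2,\dots\}$, there is a portfolio of the same size with TDCs $\lambda_{ij}^p$ and MTCMs $(\lambda^*_{ij})^p$.

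**Proposition 2.4 (A common shock model).** Assign to each risk $i$ two parameters $\alpha_i,\theta_i\in(0,1]$ and a word of length $n$ over a finite alphabet. Let $\tau_{ij}$ be the proportion of positions in which the words of $i$ and $j$ agree. Then there is a portfolio such that, for $i\ne j$,
$$\lambda_{ij}=\tau_{ij}\min(\alpha_i\theta_j,\alpha_j\theta_i)\quad\text{and}\quad\lambda^*_{ij}=\tau_{ij}\sqrt{\alpha_i\theta_i\alpha_j\theta_j}.\tag{2}$$

In this model, a word lists the shocks to which a risk is exposed. Such a shock reaches risk $i$ with probability $\theta_i$, and these shocks account for a share $\alpha_i$ of its extreme outcomes. Changing $\alpha_i/\theta_i$ while keeping $\alpha_i\theta_i$ fixed changes the TDCs and leaves the MTCMs unchanged.

## 3 Bounds on maximal tail dependence in a portfolio

### 3.1 Power sums

For $p>0$, let
$$S_p=\sum_{i,j=1}^d\lambda_{ij}^p,\qquad S_p^*=\sum_{i,j=1}^d(\lambda^*_{ij})^p,\qquad R_p(d)=\sup\frac{S_p^*}{S_p},$$
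where the supremum is over all portfolios of size $d$. The diagonal terms are included, since without them the ratio is unbounded already for $d=2$.

The number $S_1/d$ is the limiting expected number of risks in distress, given that a randomly chosen risk is in distress. The sum $S_2$ is the squared Frobenius norm of $T$, and sums with $p<1$ measure its sparsity. Since $S_p\ge d$, Proposition 2.2 gives $S^*_p\le d\sqrt{S_p}\le\sqrt d\,S_p$. The actual behavior is as follows.

**Theorem 3.1 (Worst-case ratio of power sums).** Let $d\ge2$. Below, $c_p$ and $C_p$ are positive constants depending only on $p$.

1) If $p\in\mathbb N$, then
$$\frac12\log d-3\le R_p(d)\le h_d:=\sum_{i=1}^d\frac1{2i-1}\le\frac12\log d+1.$$

2) If $0<p<1$, then
$$c_p\,d^{(1-p^2)/2}\le R_p(d)\le C_p\,d^{(1-p^2)/2}.$$

3) If $p=k+r$ with $k\in\mathbb N$ and $0<r<1$, then
$$c_p\,d^{\gamma_p}\le R_p(d)\le h_d\,d^{r(1-r)/p},$$
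where $\gamma_p>0$ is given in (9).

In particular, $R_p(d)=O(\log d)$ if and only if $p$ is an integer.

For example, in any portfolio of 500 risks the MTCMs add up to at most 4.11 times the sum of the TDCs, compared with the factor $\sqrt{500}\approx22.4$ above.

### 3.2 Averages and largest eigenvalues

The next bounds do not deteriorate with the size of the portfolio. Let $\varrho(\cdot)$ denote the largest eigenvalue, and put
$$\Psi(x)=\inf_{a>0}\left(\frac x2+a\right)\log\left(1+\frac1a\right),\qquad x\in[0,1].$$

**Theorem 3.2 (Dimension-free bounds).**

1) For every portfolio and every probability vector $\pi$,
$$\pi^\top T^*\pi\le\Psi(\pi^\top T\pi)\quad\text{and}\quad\frac{\varrho(T^*)}d\le\Psi\left(\frac{\varrho(T)}d\right).$$

2) Let $\Phi(x)$ be the supremum of $S^*_1/d^2$ over all portfolios, of any size $d$, with $S_1/d^2\le x$. Then
$$\Phi(x)=\frac x2\left\{\log\frac1x+\log\log\frac1x+O(1)\right\}\qquad(x\downarrow0).$$

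3) The supremum of $\varrho(T^*)/\varrho(T)$ over all portfolios of size $d$ is $(\frac12+o(1))\log d$.

For instance, a mean TDC of 0.01 limits the mean MTCM to $\Psi(0.01)<0.042$, whereas a single pair with this TDC can have MTCM 0.1. Combined with Proposition 2.3, the theorem shows that the two measures agree on the highest level of dependence shared by a positive proportion of the pairs.

**Corollary 3.3 (Equal upper endpoints).** Consider a sequence of portfolios with $d\to\infty$, and let $(I,J)$ be uniform on $\{1,\dots,d\}^2$. If $\lambda_{IJ}$ and $\lambda^*_{IJ}$ converge in distribution to $\zeta$ and $\zeta^*$, then $\operatorname{ess\,sup}\zeta=\operatorname{ess\,sup}\zeta^*$.

### 3.3 The number of hidden pairs

Suppose that screening by the TDC finds no pair above a level $x$. For $0<x<y<1$, let $H_d(x,y)$ be the largest possible number of pairs $i<j$ with $\lambda^*_{ij}\ge y$ in a portfolio with $\lambda_{ij}\le x$ for all $i\ne j$. Proposition 2.2 gives $H_d(x,y)=0$ for $y>\sqrt x$, and no information otherwise.

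**Theorem 3.4 (Hidden pairs).**

1) With $\rho=\log y/\log x\in(0,1)$, it holds that $H_d(x,y)\le h_d\,d^{1+\rho}/y$.

2) For all $\varepsilon>0$ and $L>1$, there exist $x,y\in(0,1)$ with $y\ge Lx$ such that $H_d(x,y)\ge d^{3/2-\varepsilon}$ for infinitely many $d$.

Hidden pairs thus form a vanishing proportion of all pairs. Nevertheless, an average risk can have nearly $\sqrt d$ partners with which its MTCM is at least $L$ times every off-diagonal TDC of the portfolio. The exponent $\rho$ arises from the same choice of a power as in locality-sensitive hashing (Indyk and Motwani, 1998).

### 3.4 Illustrative examples

The following portfolios give the sharp lower bounds. In Examples 3.5 and 3.7 we put $n=\lfloor d/2\rfloor$, construct $2n$ risks, and add an independent risk if $d$ is odd.

**Example 3.5 (Two types of exposure).** Let $a,p>0$ and $z_i=a/(a+i)$ for $i=1,\dots,n$. In Proposition 2.4, let all words be equal. Take one class of risks with $(\alpha,\theta)=(1,z_i^{2/p})$ and another with $(\alpha,\theta)=(z_i^{2/p},1)$. The common shock hits the first class rarely but severely, and the second class always but mildly.

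Consider two distinct risks with indices $i$ and $j$. The $p$th power of their MTCM is $z_iz_j$. That of their TDC is $\min(z_i,z_j)^2$ within a class and $z_i^2z_j^2$ across the classes. Comparing sums with integrals, we obtain
$$S^*_p\ge4\Big(\sum_iz_i\Big)^2\ge4a^2\log^2\frac{a+n+1}{a+1},\tag{3}$$
$$S_p\le d+2\sum_i(2i-1)z_i^2+2\Big(\sum_iz_i^2\Big)^2\le d+4a^2\log\left(1+\frac na\right)+2a^2.\tag{4}$$

**Example 3.6 (Constant MTCM).** Let $m\in(0,1)$, let all words be equal, and take $\alpha_i=m^{(i-1)/(d-1)}$ and $\theta_i=m/\alpha_i$. Then $\lambda^*_{ij}=m$ and $\lambda_{ij}=m^{1+|i-j|/(d-1)}$ for $i\ne j$. Bounding $\varrho(T)$ by the largest row sum gives
$$\varrho(T^*)=1+(d-1)m\quad\text{and}\quad\varrho(T)\le1+\frac{2(d-1)m}{\log(1/m)}.$$

**Example 3.7 (Regions and sectors).** Let $0<p<1$ and $g=\lceil n^p\rceil$, so that $g\le\min(n,2n^p)$. We apply Proposition A.1 to the counting measure on a grid with $n$ rows and $g$ columns. To each row we assign one risk, whose function $W$ is $1/g$ on that row and zero elsewhere. Another $n$ risks are spread as evenly as possible over the columns. Each of them has $W=n^{-1/p}$ on its column and zero elsewhere.

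A row risk and a column risk have tail copula $\min(u/g,n^{-1/p}v)$. Their TDC is $n^{-1/p}$ and their MTCM is $(gn^{1/p})^{-1/2}$. A column risk shares its column with at most $n/g\le n^{1-p}$ others, and has TDC $n^{1-1/p}$ with each of them. All remaining pairs are tail independent. Hence
$$S_p\le d+2n+n\le3d\quad\text{and}\quad S^*_p\ge2n^2(g^pn)^{-1/2}\ge n^{1+(1-p^2)/2}.\tag{5}$$

Non-exchangeability is essential in these examples, as the last result shows.

**Proposition 3.8 (Exchangeable portfolios).** If $\Lambda_{ij}=\Lambda$ for all $i\ne j$, then
$$(\lambda^*)^2\le\lambda^2+\frac{\lambda(1-\lambda)}d.$$
In particular, $\lambda^*-\lambda\le1/(2d)$.

## 4 Conclusion

We showed that the TDC matrix controls maximal tail dependence in aggregate far better than it does entry by entry. The loss is logarithmic for integer power sums and for the largest eigenvalue, and polynomial for all other power sums. The upper bounds also apply to the numerator of the average tail concordance measure of Koike et al. (2023), since that numerator never exceeds the MTCM.

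Two exponents remain undetermined. Our bounds on $R_p(d)$ do not match for non-integer $p>1$, and we do not know whether $H_d(x,y)$ can grow faster than $d^{3/2}$ for fixed $x<y$. It would also be interesting to find the function $\Phi$ exactly.

# Appendices

## A Spectral representation of pairwise tail copulas

The following representation is standard under multivariate regular variation. We include a proof because we assume only bivariate limits.

**Proposition A.1 (Spectral representation).** For every portfolio, there are a finite measure space $(\Omega,\nu)$ and functions $W_i\ge0$ with $\int W_i\,\mathrm d\nu=1$ such that, for all $i,j$,
$$\Lambda_{ij}(u,v)=\int\min(uW_i,vW_j)\,\mathrm d\nu.\tag{6}$$
Conversely, given functions $W_i\ge0$ with $\int W_i\,\mathrm d\nu\le1$, there is a portfolio satisfying (6) for all $i\ne j$.

*Proof.* Let $V_i=\min(1/U_i,n)$. For $u,v>0$, as $n\to\infty$,
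$$\frac{\mathbb E\min(uV_i,vV_j)}{\log n}=\frac1{\log n}\int_0^{n\min(u,v)}\mathbb P(U_i<u/t,\ U_j<v/t)\,\mathrm dt\to\Lambda_{ij}(u,v),$$
because the integrand is bounded and equals $(\Lambda_{ij}(u,v)+o(1))/t$ as $t\to\infty$. On the unit simplex, define
$$\nu_n(B)=\frac{\mathbb E\big[\|V\|_1\mathbf 1\{V/\|V\|_1\in B\}\big]}{\log n}.$$
The total masses tend to $d$, so a subsequence converges weakly to some $\nu$. The coordinate functions $W_i$ then satisfy (6), and the case $i=j$ gives $\int W_i\,\mathrm d\nu=1$.

For the converse, add for each $i$ an atom on which only $W_i$ may be non-zero, so that $\int W_i\,\mathrm d\nu=1$. Then $\ell(x)=\int\max_ix_iW_i\,\mathrm d\nu$ is the stable tail dependence function of an extreme value copula (de Haan, 1984). Its survival copula has the bivariate tail copulas $u+v-\int\max(uW_i,vW_j)\,\mathrm d\nu$, which is (6). ∎

Since a minimum is at most the geometric mean, (6) yields
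$$\lambda^*_{ij}\le\int\sqrt{W_iW_j}\,\mathrm d\nu.\tag{7}$$
The right-hand side is an entry of the tail pairwise dependence matrix of Cooley and Thibaud (2019).

We also need a version of (6) in terms of sets. Let $\mu$ be the product of $\nu$ and Lebesgue measure on $\Omega\times(0,\infty)$. For $b\in(0,1]$, put
$$A_i=\{(\omega,t):t<bW_i(\omega)\},\qquad B_i=\{(\omega,t):t<W_i(\omega)/b\},$$
and let $N=\sum_i\mathbf 1_{A_i}$ and $M=\sum_i\mathbf 1_{B_i}$. Then $A_i\subseteq B_i$ and
$$\mu(A_i\cap B_j)=\Lambda_{ij}(b,1/b),\qquad\mu(A_i\cap A_j)=b\lambda_{ij},\qquad\mu(B_i\cap B_j)=\lambda_{ij}/b.\tag{8}$$

## B Proofs

### B.1 Proofs of Propositions 2.2–2.4

*Proposition 2.2.* We have $e^{\pm s}\le e^{|s-s'|}e^{\pm s'}$, so (1) follows from the monotonicity and homogeneity of $\Lambda$. In particular, $f(s)\le e^{|s|}\lambda$. The bound $\Lambda(u,v)\le\min(u,v)$ gives $f(s)\le e^{-|s|}$. Multiplying these two inequalities, we obtain $f(s)^2\le\lambda$. Finally, $\lambda=f(0)\le\lambda^*$.

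*Proposition 2.3.* Take independent copies $U^{(1)},\dots,U^{(p)}$ of the portfolio, and let $V_i=\max_l(U_i^{(l)})^p$. Each $V_i$ is standard uniform. The pair $(V_i,V_j)$ has tail copula $\Lambda_{ij}(u^{1/p},v^{1/p})^p$, whose TDC and MTCM are as claimed.

*Proposition 2.4.* Let $\Omega$ consist of the triples $(k,z,\xi)$, where $k$ is a position, $z$ is a letter and $\xi\in\{0,1\}^d$. Let $\nu$ be the product of the uniform distribution on positions, the counting measure on letters and the law of independent Bernoulli($\theta_i$) variables. Put $W_i=\xi_i\alpha_i/\theta_i$ if the word of $i$ has letter $z$ in position $k$, and $W_i=0$ otherwise. Then $\int W_i\,\mathrm d\nu=\alpha_i$. Proposition A.1 gives a portfolio with
$$\Lambda_{ij}(u,v)=\tau_{ij}\min(\alpha_i\theta_ju,\alpha_j\theta_iv),\qquad i\ne j,$$
and (2) follows.

### B.2 Proof of Theorem 3.1

**1)** By Proposition 2.3, it suffices to prove the upper bound for $p=1$. At each point of $\Omega$, order the values as $W_{(1)}\ge\dots\ge W_{(d)}$. By the Cauchy–Schwarz inequality,
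$$\sum_{i,j}\sqrt{W_iW_j}=\Big(\sum_i\sqrt{W_{(i)}}\Big)^2\le h_d\sum_i(2i-1)W_{(i)}=h_d\sum_{i,j}\min(W_i,W_j).$$
Integrating and using (6) and (7), we get $S_1^*\le h_dS_1$. The bound on $h_d$ follows from $2/(2i-1)\le\log\{i/(i-1)\}$ for $i\ge2$.

For the lower bound, take $a=\sqrt n\ge1$ in Example 3.5, and note that $d\le3n$. By (3) and (4),
$$S_p^*\ge4n\log^2a\quad\text{and}\quad S_p\le4n\{\log(1+a)+5/4\}\le4n(\log a+2).$$
The ratio is therefore at least $\log a-2\ge\frac12\log(d/3)-2\ge\frac12\log d-3$.

**2)** The lower bound follows from (5). For the upper bound, we first treat one rectangle common to all pairs. With $\kappa=p(1-p)/(1+p)$, we claim that
$$X(b):=\sum_{i,j}\Lambda_{ij}(b,1/b)^p\le2d^{1-p}b^\kappa S_p,\qquad0<b\le1.$$
We use the elementary inequalities
$$\Big(\sum_{k=1}^dx_k\Big)^p\le\sum_{k=1}^dx_k^p\le d^{1-p}\Big(\sum_{k=1}^dx_k\Big)^p,\qquad x_k\ge0.$$
In the notation of (8), let $K>0$ and $G=\{N\ge1,\ M>KN\}$. Then $X(b)\le X_1+X_2$, where
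$$X_1=\sum_{i,j}\mu\big((A_i\cap B_j)\setminus G\big)^p,\qquad X_2=\sum_{i,j}\mu(A_i\cap B_j\cap G)^p.$$

On $A_i\setminus G$ we have $M\le KN$. Summing first over $j$ gives
$$X_1\le d^{1-p}\sum_i\Big(K\int_{A_i}N\,\mathrm d\mu\Big)^p=d^{1-p}(Kb)^p\sum_i\Big(\sum_k\lambda_{ik}\Big)^p\le d^{1-p}(Kb)^pS_p.$$

To bound $X_2$, put
$$z_{jk}=\mu(B_j\cap B_k\cap G),\qquad Z_j=\sum_kz_{jk}=\int_{B_j\cap G}M\,\mathrm d\mu.$$
Since $M>K$ on $G$, we have $z_{jk}\le z_{jj}\le Z_j/K$. If $Z_j>0$, it follows that $z_{jk}^p\ge(Z_j/K)^{p-1}z_{jk}$. Hence, in all cases,
$$\sum_kz_{jk}^p\ge K^{1-p}Z_j^p.$$
Now sum $X_2$ first over $i$, and use $N\le M/K$ on $G$ together with $z_{jk}\le\lambda_{jk}/b$. This gives
$$X_2\le d^{1-p}\sum_j(Z_j/K)^p\le\frac{d^{1-p}}K\sum_{j,k}z_{jk}^p\le\frac{d^{1-p}}{Kb^p}S_p.$$
For $K=b^{-2p/(1+p)}$, the bounds on $X_1$ and $X_2$ both equal $d^{1-p}b^\kappa S_p$. This proves the claim.

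Next, choose maximizers $s_{ij}$ of $s\mapsto\Lambda_{ij}(e^s,e^{-s})$ with $s_{ji}=-s_{ij}$, and put
$$\sigma=\frac{1-p^2}{2p}\log d.$$
By (1), the pairs with $|s_{ij}|\le\sigma$ contribute at most $e^{p\sigma}S_p=d^{(1-p^2)/2}S_p$ to $S_p^*$. For $l=0,1,\dots$, the pairs with $-\sigma-l-1\le s_{ij}<-\sigma-l$ contribute at most $e^pX(e^{-\sigma-l})$, again by (1). By symmetry, the pairs with $|s_{ij}|>\sigma$ therefore contribute at most
$$2e^p\sum_{l\ge0}X(e^{-\sigma-l})\le\frac{4e^p}{1-e^{-\kappa}}\,d^{1-p}e^{-\kappa\sigma}S_p.$$
Since $\kappa\sigma=\frac12(1-p)^2\log d$, we have $d^{1-p}e^{-\kappa\sigma}=d^{(1-p^2)/2}$. The upper bound thus holds with $C_p=1+4e^p/(1-e^{-\kappa})$.

**3)** Hölder's inequality and Part 1) give
$$S^*_p\le(S_k^*)^{1-r}(S^*_{k+1})^r\le h_dS_k^{1-r}S_{k+1}^r.$$
Here $S_{k+1}\le S_p$, and $S_k\le S_p(d^2/S_p)^{r/p}$ by Hölder's inequality. The upper bound follows from $S_p\ge d$.

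For the lower bound, let $n=k+2$ and
$$E=\sum_{n-j\text{ even}}\binom nj\Big(\frac jn\Big)^p,\qquad O=\sum_{n-j\text{ odd}}\binom nj\Big(\frac jn\Big)^p,$$
where $0\le j\le n$. The number $n^p(E-O)$ is the $n$th forward difference of $x\mapsto x^p$ at $0$. By the mean value theorem for differences, it equals
$$p(p-1)\cdots(p-k)(p-k-1)\,\xi^{p-n}$$
for some $\xi\in(0,n)$. Exactly one factor is negative, so $Q=O/E>1$. Define
$$\gamma_p=\frac{\log_2Q}{2(k+1)}>0.\tag{9}$$

Let $m\in\mathbb N$. We index a first class of risks by the $m$-tuples of words in $\{0,1\}^n$ that each have an even number of ones. We index a second class by the $m$-tuples of words that each have an odd number of ones. There are $d_m=2^{(k+1)m+1}$ risks in total.

To the tuple $(x^1,\dots,x^m)$, assign the word of length $n^m$ whose letter in position $(l_1,\dots,l_m)$ is $(x^1_{l_1},\dots,x^m_{l_m})$. Then $\tau_{ij}$ is the product of the $m$ componentwise proportions of agreement. Consequently, for fixed $i$, the numbers $\tau_{ij}^p$ sum to $E^m$ over the class of $i$, including $j=i$. They sum to $O^m$ over the other class.

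Apply Proposition 2.4 with $\theta=1$ throughout, $\alpha=1$ in the first class and $\alpha=Q^{-m/p}$ in the second. By (2),
$$S_p\le d_m(E^m+Q^{-m}O^m)=2d_mE^m,\qquad S_p^*\ge d_mQ^{-m/2}O^m=d_mQ^{m/2}E^m.$$
If $d_m\le d<d_{m+1}$, add $d-d_m$ independent risks. This multiplies $S_p$ by at most $d/d_m\le2^{k+1}$ and does not decrease $S_p^*$. Hence
$$R_p(d)\ge2^{-k-2}Q^{m/2}=2^{-k-2}(d_m/2)^{\gamma_p}\ge c_pd^{\gamma_p}.$$
The finitely many $d<d_1$ are covered by $R_p(d)\ge1$.

### B.3 Proofs of Theorem 3.2 and Corollary 3.3

**1)** At a fixed point of $\Omega$, let $w$ be the decreasing step function on $(0,1)$ that takes the value $W_i$ on an interval of length $\pi_i$. Then
$$\int_0^1w(y)\,\mathrm dy=\sum_i\pi_iW_i,\qquad\int_0^12yw(y)\,\mathrm dy=\sum_{i,j}\pi_i\pi_j\min(W_i,W_j).$$
For $a>0$, the Cauchy–Schwarz inequality gives
$$\sum_{i,j}\pi_i\pi_j\sqrt{W_iW_j}=\Big(\int_0^1\sqrt{w(y)}\,\mathrm dy\Big)^2\le\log\Big(1+\frac1a\Big)\int_0^1(y+a)w(y)\,\mathrm dy.$$
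Integrate with respect to $\nu$ and use (6) and (7). After rescaling $\pi$, we obtain
$$v^\top T^*v\le\Big(\frac12v^\top Tv+a\|v\|_1^2\Big)\log\Big(1+\frac1a\Big),\qquad v\in[0,\infty)^d.\tag{10}$$
The first inequality is the case $v=\pi$. For the second, take a non-negative eigenvector of $T^*$ for $\varrho(T^*)$ with $\|v\|_2=1$, and use $v^\top Tv\le\varrho(T)$ and $\|v\|_1^2\le d$.

**2)** Write $L=\log(1/x)$. Choosing $a=x/L$ gives
$$\Phi(x)\le\Psi(x)\le\frac x2\Big(1+\frac2L\Big)\log\Big(1+\frac Lx\Big)=\frac x2\{L+\log L+O(1)\}.$$
Conversely, for small $x$, choose $\delta\in(0,1)$ such that $\delta^2(J+1)=x$, where $J=\log(1+1/\delta)$. Take $p=1$, $d=2n$ and $a=\delta n$ in Example 3.5. As $n\to\infty$, (3) and (4) give
$$\limsup S_1/d^2\le\delta^2(J+1/2)<x,\qquad\liminf S_1^*/d^2\ge\delta^2J^2\ge x(J-1).$$
Thus $\Phi(x)\ge x(J-1)$. As $x\downarrow0$, we have $\delta\to0$ and $L=2J-\log(J+1)+o(1)$. Hence $2J=L+\log L+O(1)$.

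**3)** Take $a=1/(d\log d)$ and the above eigenvector in (10). Since $\varrho(T)\ge1$,
$$\frac{\varrho(T^*)}{\varrho(T)}\le\Big(\frac12+\frac1{\log d}\Big)\log(1+d\log d)=\Big(\frac12+o(1)\Big)\log d.$$
Example 3.6 with $m=(\log d)^2/d$ gives the matching lower bound.

*Corollary 3.3.* For $p\in\mathbb N$, let $m_p=\mathbb E\zeta^p$ and $m_p^*=\mathbb E(\zeta^*)^p$. Apply (10) with equal weights to the portfolios of Proposition 2.3, and pass to the limit. This yields
$$m_p\le m_p^*\le(m_p/2+a)\log(1+1/a),\qquad a>0.$$
If $m_1=0$, letting $a\downarrow0$ shows that $m_1^*=0$. Otherwise, take $a=m_p$. Since $m_p\ge m_1^p$, we get $1\le m^*_p/m_p=O(p)$. Taking $p$th roots and letting $p\to\infty$ proves the claim.

### B.4 Proof of Theorem 3.4

**1)** Let $p=\lceil\log d/\log(1/x)\rceil$. Then $x^p\le1/d$ and $y^p\ge yd^{-\rho}$. In a portfolio attaining $H_d(x,y)$ we therefore have $S_p\le2d$. Theorem 3.1 1) gives
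$$2H_d(x,y)\,y^p\le S_p^*\le2dh_d,$$
and the assertion follows.

**2)** We use the following theorem of Tsfasman et al. (1982). Let $q$ be the square of a prime, and let $R,\tau\in(0,1)$ satisfy $\tau>R+1/(\sqrt q-1)$. Then, for infinitely many $n$, there is a set of at least $q^{Rn}$ words in $\mathbb F_q^n$, any two of which agree in at most $\tau n$ positions.

Fix $K\in\mathbb N$ with $3/(2K)<\varepsilon$, and put
$$R=\frac K{\sqrt q},\qquad\tau=\frac{K+2}{\sqrt q},\qquad\tau'=\frac{K+3}{\sqrt q},\qquad\beta=\frac{\tau'\log(\tau'q)+2/q}{R\log q}.$$
As $q\to\infty$, we have $\beta\to(K+3)/(2K)$. We can therefore fix a prime square $q$ with $\tau'<1$ and $\beta<1/2+\varepsilon$. The cited theorem applies because $\sqrt q>2$. Let $\mathcal C$ be one of the resulting sets, reduced to $D=\lceil q^{Rn}\rceil$ words.

Let $v$ be uniform on $\mathbb F_q^n$, and let $j=\lceil\tau'n\rceil$. For any $c,c'\in\mathcal C$, the words $c$ and $c'+v$ agree in exactly $j$ positions with probability
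$$\binom njq^{-j}\Big(1-\frac1q\Big)^{n-j}\ge\Big(\frac n{jq}\Big)^je^{-2n/q}=D^{-\beta-o(1)}\qquad(n\to\infty).$$
Hence there is a $v$ for which at least $D^{2-\beta-o(1)}$ pairs $(c,c'+v)$ agree in a proportion of at least $\tau'$ of the positions.

Apply Proposition 2.4 to $d=2D$ risks. The first $D$ risks carry the words of $\mathcal C$ and $(\alpha,\theta)=(1,\tau)$. The others carry the words of $\mathcal C+v$ and $(\alpha,\theta)=(\tau,1)$.

For distinct risks in the same class, (2) gives $\lambda_{ij}=\tau\tau_{ij}\le\tau^2$. Across the classes, it gives $\lambda_{ij}=\tau^2\tau_{ij}\le\tau^2$ and $\lambda^*_{ij}=\tau\tau_{ij}$. Therefore
$$H_d(\tau^2,\tau\tau')\ge D^{2-\beta-o(1)}\ge d^{3/2-\varepsilon}$$
for infinitely many $d$. By Proposition 2.3, the same bound holds at the levels $x=\tau^{2p}$ and $y=(\tau\tau')^p$ for every $p\in\mathbb N$. It remains to choose $p$ with $(\tau'/\tau)^p\ge L$.

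### B.5 Proof of Proposition 3.8

The tail copula $\Lambda$ is symmetric, so it suffices to consider $b\le1$. Since $A_i\subseteq B_i$, (8) gives
$$\int N(M-1)_+\,\mathrm d\mu=d(d-1)\Lambda(b,1/b),\qquad\int N^2\,\mathrm d\mu=bd\{1+(d-1)\lambda\}.$$
Since $M\in\{0,\dots,d\}$, we also have
$$\int(M-1)_+^2\,\mathrm d\mu\le\frac{d-1}d\int M(M-1)\,\mathrm d\mu=\frac{(d-1)^2\lambda}b.$$
The Cauchy–Schwarz inequality now yields
$$\Lambda(b,1/b)^2\le\frac{\lambda\{1+(d-1)\lambda\}}d=\lambda^2+\frac{\lambda(1-\lambda)}d\le\Big(\lambda+\frac1{2d}\Big)^2.$$
Maximizing over $b$ completes the proof. ∎
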